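# Annealed Optimistic Soft Q-Learning: Local Coverability Governs the Cost of Global Optimality in co-MARL

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooperative multi-agent reinforcement learning algorithms that guarantee global optimality in general games pay for every joint action, so their cost is exponential in the number of agents. Optimistic soft Q-learning suggests a remedy: evaluate actions under a reference policy that improves during training. This paper determines when that idea can succeed, for an arbitrary class of reference policies. We assume that, as the temperature falls, the soft-optimal policy keeps a small overlap with an unknown path in the class that makes no large jumps. We show that the sample complexity of reaching the global optimum is then governed, from above and from below, by one quantity, the *local coverability* of the class. Further, we bound this quantity for sparse coordination networks of unknown structure. For these networks an inverse-polynomial overlap gives polynomial sample complexity, and a constant overlap gives polynomial time. The Q-function need not factorize, and the correlation among agents may grow linearly with their number. If the class loses less than one bit of soft value, by a fixed margin, the condition on jumps holds automatically. At exactly one bit, learning can take exponentially many samples.

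## 1 Introduction

In cooperative multi-agent reinforcement learning (co-MARL), a team of $N$ agents learns to maximize a shared return. Under centralized training with decentralized execution (CTDE), training may use any joint policy, but the agents must finally act on their own. Even small teams can get stuck because of miscoordination and relative overgeneralization (Wei & Luke (2016)).

Multi-agent optimistic soft Q-learning (MAOSQL; Anonymous) addresses these issues with the local Q-function $\frac1\beta\log\mathbb E_{a^{-n}\sim\zeta^{-n}}e^{\beta Q(s,a)}$, where $\zeta$ is a reference policy. Its analysis uses exact sums over joint actions. When these sums are sampled, an optimal joint action may be exponentially rare under $\zeta$. The authors of MAOSQL move $\zeta$ toward the current policy during training. This raises a basic question: when can a moving reference lead a large team to the global optimum at polynomial cost?

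In this paper, we answer this question for any class $\Pi$ of reference policies, including correlated ones. We combine the two issues into one number, the *barrier* $\kappa$ of the game relative to $\Pi$. We then define the *local coverability* $C_\Pi(t)$, which measures the cost of covering the policies that overlap a given one. For a fixed discount factor and a class of polynomial description length, the worst-case number of samples $n^*$ satisfies

$$\tfrac12C_\Pi(\kappa/2)-2\;\le\;n^*\;\le\;C_\Pi(O(\kappa))\,e^{O(\kappa)}\cdot\mathrm{poly}$$

once $\kappa$ exceeds a logarithmic threshold. The upper bound is attained by annealed optimistic soft Q-learning (AOSQL). The lower bound holds for every learner.

Further, we show that $C_\Pi(t)=e^{O(t)}$, independently of $N$, when each agent responds to a few unknown teammates. This gives polynomial sample complexity for $\kappa=O(\log N)$, although the class may describe only a vanishing fraction of the soft-optimal policy. A variant built on local Q-functions runs in polynomial time for constant $\kappa$.

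## 2 PRELIMINARIES

### 2.1 COOPERATIVE MULTI-AGENT REINFORCEMENT LEARNING PROBLEM

A game has $N\ge2$ agents with $m\ge2$ actions each, joint action space $\mathcal A$, a finite state space $\mathcal S$ observed by all agents, transitions $\mathcal P$, mean rewards $r$, and discount factor $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. A *sample* is a simulator call at a chosen pair $(s,a)$. It returns a next state and a reward in $[0,1]$ with mean $r(s,a)$.

For $\varepsilon\in(0,1]$, a policy $\pi$ is $\varepsilon$-optimal if $V^\pi(s)\ge V^*(s)-\varepsilon$ for all $s$. Here $V^*$ is the optimum over all joint policies. Our algorithms return deterministic policies, which the agents can execute independently.

For nonnegative functions $p,q$ on $\mathcal A$, write

$$|p|=\sum_ap(a),\qquad\langle p,q\rangle=\sum_a\sqrt{p(a)q(a)}.$$

We call $\langle p,q\rangle$ the *overlap*. By Cauchy–Schwarz, $\langle p,q\rangle^2\le|p||q|$. Logarithms are natural.

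### 2.2 REFERENCE POLICIES AND OPTIMISTIC SOFT VALUES

The learner is given a class $\Pi\subseteq\Delta(\mathcal A)$. A *reference policy* is a policy $\zeta$ with $\zeta(\cdot|s)\in\Pi$ for all $s$. The learner is also given one reference policy $u$, the *base policy*, with $u(a|s)\ge e^{-\Lambda}$ for some $\Lambda\ge1$. The main example is the uniform policy, with $\Lambda=N\log m$.

For an inverse temperature $\beta\ge0$ and $U\in\mathbb R^{\mathcal S}$, define

$$w_{\beta,U,s}(a)=u(a|s)\exp\big(\beta r(s,a)+\gamma\,\mathbb E_{s'\sim\mathcal P(\cdot|s,a)}U(s')\big),$$

$$\mathcal T_\beta U(s)=\log|w_{\beta,U,s}|,\qquad\mathcal T_\beta^\zeta U(s)=\log\langle w_{\beta,U,s},\zeta(\cdot|s)\rangle^2.$$

The first operator is the centralized soft Bellman operator, with values scaled by $\beta$. The second equals $2\log\mathbb E_\zeta\exp(\frac12\log(w/\zeta))$. It is an optimistic average, as in MAOSQL, of the regularized Q-function under $\zeta$.

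**Lemma 1.** *Both operators are monotone $\gamma$-contractions. Let $U_\beta$ and $U_\beta^\zeta$ be their fixed points, and let $\mu_\beta(\cdot|s)\propto w_{\beta,U_\beta,s}$ be the soft-optimal policy. Then:*

1. *$U^\zeta_\beta\le U_\beta$ and $\max\{0,\beta V^*-H\Lambda\}\le U_\beta\le\beta H$;*
2. *$\|U_\beta-U_{\beta'}\|_\infty\le H|\beta-\beta'|$;*
3. *$\langle\mu_\beta(\cdot|s),\zeta(\cdot|s)\rangle^2\ge\exp(U^\zeta_\beta(s)-U_\beta(s))$.*

The proofs for Sections 2 and 3 are in Appendix B.

### 2.3 MEASURING THE TWO ISSUES

Let $\bar\beta=10H\Lambda/\varepsilon$, and consider a family of reference policies $(\zeta_\beta)_{0\le\beta\le\bar\beta}$.

#### 2.3.1 Miscoordination

The soft-optimal policy may use correlations that no member of $\Pi$ can express. We bound the resulting loss by

$$U_\beta(s)-U_\beta^{\zeta_\beta}(s)\le\kappa\qquad\text{for all }\beta,s.\tag{M}$$

By Jensen's inequality, it suffices to bound the loss in ordinary KL-regularized value, scaled by $\beta$.

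In a *one-shot game*, the initial state leads to an absorbing state with zero reward, where we take $\zeta_\beta=u$. Condition (M) then reads $\langle\mu_\beta,\zeta_\beta\rangle^2\ge e^{-\kappa}$. It holds, for example, if $\mu_\beta\ge e^{-\kappa}\zeta_\beta$, whatever the rest of $\mu_\beta$ looks like.

#### 2.3.2 Relative Overgeneralization

As $\beta$ grows, a broad and safe behavior can be overtaken by an unrelated narrow one. The reference must then jump. We bound the jumps by

$$\liminf_{\beta'\to\beta}\,\langle\zeta_{\beta'}(\cdot|s),\zeta_\beta(\cdot|s)\rangle^2\ge e^{-\kappa}\qquad\text{for all }\beta,s.\tag{R}$$

Every continuous family satisfies (R), however far it travels.

**Definition 1.** A game has *barrier at most $\kappa$* relative to $(\Pi,u)$ if some family satisfies (M) and (R).

The learner knows $\kappa$ but does not know the family.

## 3 ALGORITHM DESIGN

### 3.1 LOCAL COVERABILITY

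An *envelope* is a nonnegative function $\nu$ on $\mathcal A$. It *covers* a distribution $\zeta$ up to $\eta$ if $\sum_a(\zeta(a)-\nu(a))_+\le\eta$. In that case $\zeta(E)\le\nu(E)+\eta$ for every $E\subseteq\mathcal A$.

**Definition 2.** For $\pi\in\Pi$, let

$$\mathcal N_t(\pi)=\{\zeta\in\Pi:\ \langle\pi,\xi\rangle\ge e^{-t}\text{ and }\langle\xi,\zeta\rangle\ge e^{-t}\text{ for some }\xi\in\Pi\}.$$

The *local coverability* of $\Pi$ is

$$C_\Pi(t)=\sup_{\pi\in\Pi}\ \min\big\{|\nu|:\ \nu\text{ covers every }\zeta\in\mathcal N_t(\pi)\text{ up to }e^{-t}\big\}.$$

This quantity is nondecreasing in $t$ and does not depend on the game. By comparison, covering the whole class exactly costs $\sum_a\sup_{\zeta\in\Pi}\zeta(a)$, which is typically exponential in $N$.

### 3.2 ANNEALING THE REFERENCE POLICY

Set

$$k=\kappa+\log H+4,\qquad\theta=e^{-5k/2},\qquad\eta=e^{-10k}.$$

Let $\nu_\pi$ attain the minimum in Definition 2 at $t=10k$, and let $L=32\theta^{-2}C_\Pi(10k)$. Let $\Pi_0\subseteq\Pi$ be a finite $\eta$-net for the distance $\|\sqrt\zeta-\sqrt\pi\|_2$. The integer $\iota$ is a sufficiently large constant multiple of $k+\log(|\mathcal S|H\bar\beta/\delta)$, where $\delta$ is the allowed failure probability.

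AOSQL keeps one envelope at each state. The envelope represents several references at once, because the learner cannot tell which one lies on the unknown path.

---

**Algorithm 1** Optimistic Projection, PROJECT$(w,\nu)$

1. Set $q=\nu/|\nu|$ and $K=\lceil2L/\eta\rceil$. Draw $\iota K$ joint actions from $q$. Let $c$ be the $\iota$-th largest value of $w/q$, and let $a^*$ be the draw that maximizes $w/u$.
2. Let $f=\min\{1,w/(cq)\}$ and $g=\mathbb E_qf$. Compute an estimate $\hat g$ of $g$, and set $\hat Z=c\hat g$.
3. *(Refit)* Let $D=qf/g$. Estimate $\langle D,\pi\rangle$ for all $\pi\in\Pi_0$, and accept those whose estimate is at least $\theta/2$. Choose a maximal set of accepted policies with pairwise overlaps at most $\theta^2/32$. Let $\nu'$ be the sum of their envelopes $\nu_\pi$.
4. Return $(\nu',\hat Z,a^*)$. Abort if $\nu'=0$ or $|\nu'|>L$.

---

The estimators are specified in Appendix B. We say that $\nu$ *surrounds* $\xi$ if it covers, up to $\eta$, every $\zeta\in\Pi$ with $\langle\xi,\zeta\rangle\ge\eta$.

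**Lemma 2.** *(One Projection) Let $w>0$ and fix $\xi\in\Pi$ with $\langle w,\xi\rangle^2\ge\theta^2|w|$. Suppose that $|\nu|\le L$ and that $\nu$ covers $\xi$ up to $\eta$. With probability $1-O(e^{-\iota/8})$:*

1. *$|\nu'|\le L$ and $\nu'$ surrounds $\xi$;*
2. *$e^{-1/H}\langle w,\xi\rangle^2\le\hat Z\le e^{1/H}|w|$;*
3. *$w(a^*)/u(a^*)\ge\langle w,\xi\rangle^2/5$.*

Part 1 turns coverage of a policy into coverage of its neighbors under the same bound on the mass. Part 2 places the value estimate between the two Bellman operators, even when most of $w$ is never seen.

---

**Algorithm 2** Annealed Optimistic Soft Q-Learning (AOSQL)

Initialize $\hat U=0$, $\nu_s=\nu_{u(\cdot|s)}$ and $J=\lceil H\bar\beta\rceil$. When a pair $(s,a)$ is first needed, estimate its reward and transition law from a batch of samples and store the result.

**for** $j=1,\dots,J$, with $\beta=j\bar\beta/J$:

- *Move the references.* Repeat $\lceil4/\theta^2\rceil$ times: at every $s$, update $\nu_s$ by PROJECT$(w_{\beta,\hat U,s},\nu_s)$.
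- *Update the values.* Repeat $\lceil H\log(k+3)\rceil$ times: at every $s$, set $(\nu_s,\hat Z_s,a_s^*)\leftarrow$ PROJECT$(w_{\beta,\hat U,s},\nu_s)$; then set $\hat U(s)\leftarrow\log\hat Z_s$ for all $s$.

**return** the policy $s\mapsto a_s^*$.

---

**Theorem 1.** *(Global Optimality of AOSQL) If the game has barrier at most $\kappa$ relative to $(\Pi,u)$, then AOSQL returns an $\varepsilon$-optimal policy with probability at least $1-\delta$. It uses at most*

$$C_\Pi(10k)\,e^{O(k)}\,(1+\log|\Pi_0|)\cdot\mathrm{poly}\big(|\mathcal S|,\Lambda,H,1/\varepsilon,\log(1/\delta)\big)$$

*samples. When $k>\Lambda$, we replace AOSQL by planning on a full empirical model, which meets the same bound.*

Local coverability cannot be avoided by a different algorithm.

**Theorem 2.** *(Necessity of Local Coverability) Let $\Pi$ be any class whose members give every action probability at least $e^{-\Lambda}$. Let $\kappa\ge2\log(2+4\Lambda)$ and $\varepsilon<1/2$. Suppose that a learner uses at most $n$ samples and finds an $\varepsilon$-optimal policy with probability at least $1/2$, for every base policy in $\Pi$ and every one-shot game with barrier at most $\kappa$. Then*

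$$n\ge\tfrac12C_\Pi(\kappa/2)-2.$$

The two theorems combine as follows.

**Corollary 1.** *(Characterization) Let $\Pi_N$ be classes as in Theorem 2. Suppose that $\Lambda$, and the logarithm of the net size at each inverse-polynomial radius, are polynomial in $N$. Fix $\gamma$ and $\varepsilon<1/2$. The following are equivalent:*

- *For every constant $c$, games with barrier at most $c\log N$ can be learned with $\mathrm{poly}(N,|\mathcal S|)$ samples, from any base policy in the class.*
- *For every constant $c$, $C_{\Pi_N}(c\log N)$ is polynomial in $N$.*

### 3.3 UNKNOWN COORDINATION NETWORKS AND LOCAL Q-FUNCTIONS

Fix $d\ge1$ and $0<z\le1/m$. Let $\Pi_{d,z}$ consist of all distributions

$$\zeta(a)=\prod_{n=1}^N\zeta^n\big(a^n\mid a^{\mathrm{pa}(n)}\big),\qquad\mathrm{pa}(n)\subseteq\{1,\dots,n-1\},$$

in which every agent has at most $d$ parents and at most $d$ children, and all conditional probabilities are at least $z$. The parent sets are unknown, and they may change with the state and the temperature. No decay of correlations is assumed.

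**Theorem 3.** *(Sparse Networks Are Locally Coverable) For all $N$ and $t>0$,*

$$C_{\Pi_{d,z}}(t)\le\exp\big(129\,d^2z^{-2d-1}t\big),$$

*and this bound is achieved by envelopes that are multiples of $\pi$. Hence, for fixed $d$ and $z$, AOSQL needs*

$$e^{O(\kappa)}\cdot\mathrm{poly}\big(N,|\mathcal S|,H,1/\varepsilon,\log(1/\delta)\big)$$

*samples from the uniform base policy.*

The refit step searches an exponentially large net. Local Q-functions let us avoid this search. For a prefix $x=a^{\le n}$, let $g(x)=\mathbb E_q[f\mid a^{\le n}=x]$. Then $\frac1\beta\log g(x)$ is an optimistic local Q-function for agent $n$. It is conditioned on the earlier agents and uses clipped importance weights. Given estimates $\hat g(x)$, define local softmax policies by

$$\hat D(b\mid a^{<n})\propto q(b\mid a^{<n})\,\hat g(a^{<n},b).$$

Let $y=z^{2d}$ and $R=\lceil32d\log(Nm)/y\rceil$. Let $c_0$ be a sufficiently large constant depending on $d$ and $z$.

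---

**Algorithm 3** Refit from Local Q-Functions

Run $\lceil2\iota e^{6kR}\rceil$ independent trials of the following steps.

1. Draw $R$ joint actions from $\hat D$.
2. Call a set of at most $2d$ agents *thin* if some assignment to it occurs in fewer than $yR/2$ draws. Let $Y$ be the union of a maximal family of disjoint thin sets.
3. For each $n$, fit the vectors $\sqrt{\hat D(\cdot\mid a^{<n})}$ on these draws by least squares. Use the best function $\phi_n$ of the actions of at most $d$ earlier agents outside $Y$.
4. Form the policy $\pi$ with $\pi^n(b\mid a^{<n})\propto\max\{\phi_n(a^{<n})_b^2,\,z\}$.

**return** $\nu'=e^{c_0k}\sum_{\text{trials}}\pi$.

---

**Theorem 4.** *(Efficient Implementation) Fix $d$ and $z$, and let $u$ be uniform. Use Algorithm 3 as the refit step, with $L=e^{c_0k}\lceil2\iota e^{6kR}\rceil$ and initial envelopes $e^{c_0k}u$. If the barrier relative to $(\Pi_{d,z},u)$ is at most $\kappa$, then AOSQL returns an $\varepsilon$-optimal policy with probability at least $1-\delta$. It uses*

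$$N^{O(k)}\cdot\mathrm{poly}\big(|\mathcal S|,1/\varepsilon,\log(1/\delta)\big)$$

*samples and arithmetic operations.*

## 4 EXAMPLES

In this section, we give one family of games with a small barrier and two constructions that mark the limits of the results. The base policy is uniform. The proofs of the propositions are in Appendix C.

### 4.1 COALITION GAME WITH PENALTIES

Partition the agents into $M$ unknown coalitions of size at most $d+1$. Each coalition $I$ produces an arbitrary output $X_I(a^I)\in[0,1]^\ell$. Let $X=\frac1M\sum_IX_I$. Let $\psi:[0,1]^\ell\to[0,1]$ be an unknown concave $C^2$ function with $\|\nabla\psi\|_1\le1$ and $\nabla^2\psi\succeq-I$.

The one-shot reward equals $\psi(X(a))$ on an unknown set $G$. Outside $G$ it takes arbitrary values in $[0,\psi(X(a))]$. Let $\zeta_\beta$ maximize $\beta\psi(\mathbb E_\zeta X)-\mathrm{KL}(\zeta\|u)$ over $\Delta(\mathcal A)$.

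**Proposition 1.** *Let $b=10H(d+1)(\log m)/\varepsilon$ and $z=e^{-b}/m$. If $\zeta_\beta(G)\ge p$ for all $\beta\le\bar\beta$, then the barrier relative to $(\Pi_{d,z},u)$ is at most*

$$2\log(2/p)+\tfrac{b\ell}4\log(4\ell/p).$$

For fixed $d,\ell,m,\gamma,\varepsilon$, the global optimum can therefore be learned with $\mathrm{poly}(N,1/p)$ samples. The penalties may destroy all but an inverse-polynomial fraction of the relevant joint actions.

### 4.2 A THRESHOLD AT ONE BIT

**Proposition 2.**

1. *Let $\Pi$ be any class containing $u$, and let $\omega\in(0,1]$. If (M) holds with the bound $\log\frac2{1+\omega}$, then the barrier is at most $2\log(2/\omega)$.*
2. *Let $m=2$, $\varepsilon=1/8$ and $z=\frac12e^{-160H}$. There are one-shot games that satisfy (M) for $\Pi_{1,z}$ with the bound $\log2$, on which any learner needs $\frac12e^{N/8}-2$ samples to succeed with probability $1/2$.*

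For sparse networks and fixed $\gamma$, a loss below one bit by any fixed margin thus gives a polynomial-time algorithm, with no assumption on jumps. A loss of exactly one bit does not even give polynomial sample complexity.

### 4.3 BROADCAST GAME

The bound on the number of children cannot be dropped. Let $m=2$. For $x\in\{\pm1\}^{N-1}$, define $\zeta_x$ as follows. Agent 1 plays uniformly. If it plays $-1$, the others play uniformly. Otherwise each of them independently agrees with $x$ with probability $3/4$.

Then $\langle u,\zeta_x\rangle\ge1/2$. Let $E_x$ be the event that at least $5/8$ of the other agents agree with $x$. For large $N$, an envelope covering $\zeta_x$ up to $e^{-2}$ has $\nu(E_x)\ge1/4$. By Hoeffding's inequality, the average of $\nu(E_x)$ over $x$ is at most $|\nu|e^{-(N-1)/32}$. Any class containing $u$ and all $\zeta_x$ therefore has $C_\Pi(2)\ge\frac14e^{(N-1)/32}$. By Theorem 2, one broadcasting agent can make learning exponentially hard at barrier $O(\log N)$.

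## 5 RELATED WORK

Global optimality in general cooperative games has been established for several learners (Yongacoglu et al. (2021); Jiang & Lu (2023)). Xu et al. (2026) give regret bounds that scale with the joint action space. Zhang et al. (2025) and Sinha et al. (2026) develop optimism as risk-seeking, and prove a policy-gradient theorem and local convergence, respectively. Scalable methods usually model the Q-function, for example additively (Dou et al. (2022)) or through a coordination graph (Guestrin et al. (2002)). Bayesian network policies were studied by Chen & Zhang (2023). Our assumption concerns only the overlap of such policies with the soft-optimal policy. The optimistic average and the adaptive reference come from MAOSQL.

Coverability was introduced in reinforcement learning by Xie et al. (2023). Foster et al. (2025) study the role of the coverage that a fixed base policy gives to the soft-optimal policy. In our setting both quantities can be exponential while local coverability is polynomial. The hitting-set duality behind Theorem 2 is related to the fractional covering number of Chen et al. (2024).

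Refitting a proposal along a sequence of targets is the idea of the cross-entropy method (Rubinstein (1999)), and is close to annealed importance sampling (Neal (2001)). Yi et al. (2026) prove global convergence of a sampling-based optimizer by analyzing a smoothed continuous landscape. Woodard et al. (2009) identify the persistence of modes as a condition for tempering, together with mixing inside each mode. We need no mixing condition.

Three tools are borrowed. Clipped importance weights are due to Ionides (2008). Keeping a small cover of nearly orthogonal candidates follows Bakshi et al. (2024), who use it to learn product quantum states. Identity (A2) below is the classical sequential form of Kakutani's product formula.

## 6 CONCLUSIONS AND FUTURE WORK

This paper showed that, under a bounded barrier, local coverability determines which reference classes let optimistic soft Q-learning reach the global optimum with polynomially many samples. Sparse networks of unknown structure form such a class.

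The results have limits. They use a simulator and a tabular state space. The characterization is worst-case over games and base policies, so a particular game with a large barrier may still be easy. The exponents for networks grow quickly with $d$ and $1/z$. Finally, at barrier $\Theta(\log N)$ we obtain polynomial sample complexity, but Theorem 4 gives only quasi-polynomial time. Whether polynomial time is possible there remains open.

## A FACTS ABOUT OVERLAPS

**(A1) Packing.** Let $p,\xi_1,\dots,\xi_M$ be distributions with $\langle p,\xi_i\rangle\ge\alpha$ and $\langle\xi_i,\xi_j\rangle\le\alpha^2/2$ for $i\ne j$. Then $M\le2/\alpha^2$, because

$$(M\alpha)^2\le\Big\|\sum_i\sqrt{\xi_i}\Big\|_2^2\le M+M^2\alpha^2/2.$$

**(A2) Product formula.** For positive distributions $\zeta,\pi$, let

$$e_n(a)=\big\|\sqrt{\zeta(\cdot|a^{<n})}-\sqrt{\pi(\cdot|a^{<n})}\big\|_2^2.$$

The overlap of these two conditionals is $1-e_n(a)/2$. Let $\sigma$ be the distribution whose conditionals are their normalized geometric means. Multiplying over $n$ gives

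$$\sqrt{\zeta(a)\pi(a)}=\sigma(a)\prod_n\big(1-e_n(a)/2\big).$$

We also use the metric $\mathrm{dist}(\zeta,\pi)=(\sum_n\max_ae_n(a))^{1/2}$.

**(A3) Forced actions.** A distribution whose conditionals are all at least $z$ can be sampled as follows. Independently for each agent, force each of its $m$ actions with probability $z$. An agent that is not forced draws from the remaining part of its conditional. Thus a given assignment to a set $T$ is forced with probability $z^{|T|}$, and these events are independent for disjoint sets.

We use the Chernoff and Hoeffding inequalities freely. We also use the median-of-means estimator, which estimates a mean to error $\alpha$, with failure probability $e^{-\iota}$, from $O(\iota(1+\mathrm{Var}/\alpha^2))$ draws.

## B OMITTED PROOFS IN SECTIONS 2 AND 3

**Lemma 1.**

*Proof.* Both operators are monotone and satisfy $\mathcal T(U+c)=\mathcal TU+\gamma c$ for constants $c$. Hence they are $\gamma$-contractions. Cauchy–Schwarz gives $\mathcal T^\zeta_\beta\le\mathcal T_\beta$, so $U_\beta^\zeta\le U_\beta$.

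Since $0\le r\le1$, we have $0\le U_\beta\le\beta H$. Since $\mathcal T_\beta U\ge\max_a(\beta r+\gamma\mathcal PU)-\Lambda$, we have $\mathcal T_\beta(\beta V^*-H\Lambda)\ge\beta V^*-H\Lambda$. This proves part 1.

Part 2 follows from $\|\mathcal T_\beta U-\mathcal T_{\beta'}U\|_\infty\le|\beta-\beta'|$. For part 3,

$$U^\zeta_\beta(s)\le\mathcal T^\zeta_\beta U_\beta(s)=U_\beta(s)+\log\langle\mu_\beta(\cdot|s),\zeta(\cdot|s)\rangle^2.\qquad\square$$

**Lemma 2.** *(One Projection)*

*Proof.* **The threshold.** Let $W=w/q$. Let $c_1$ be the largest value with $q(W\ge c_1)\ge2/K$, and let $c_2$ be the largest value with $q(W\ge c_2)\ge1/(2K)$. The expected number of draws with $W\ge c_1$ is at least $2\iota$. The expected number with $W>c_2$ is below $\iota/2$. By Chernoff's inequality, $c_1\le c\le c_2$ except with probability $2e^{-\iota/6}$. On this event,

$$q(w>cq)\le2/K,\qquad g\ge1/(2K),\qquad D\le2Kq.\tag{1}$$

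**The value.** Let $\bar w=\min\{w,cq\}$, so that $|\bar w|=cg$ and $D=\bar w/|\bar w|$. Coverage gives $\xi(w>cq)\le2L/K+\eta\le2\eta$. Put $x=e^{-k}\le1/(50H)$. By Cauchy–Schwarz on the clipped set,

$$\langle\bar w,\xi\rangle\ge\langle w,\xi\rangle-\sqrt{2\eta|w|}\ge(1-x)\langle w,\xi\rangle.$$

It follows that

$$\langle D,\xi\rangle\ge(1-x)\theta,\qquad(1-x)^2\langle w,\xi\rangle^2\le|\bar w|\le|w|.\tag{2}$$

Since $\mathrm{Var}_qf\le g\le2Kg^2$, median-of-means with $O(\iota K/x^2)$ fresh draws gives $|\hat g/g-1|\le x$. Together with (2), this proves part 2.

**The action.** The set $\{w/u<|\bar w|/4\}$ has $D$-mass at most $1/4$. By (1), its complement has $q$-mass at least $3/(8K)$. Step 1 hits the complement except with probability $e^{-3\iota/8}$. Part 3 now follows from (2).

**The envelope.** We have $\langle D,\pi\rangle=g^{-1/2}\,\mathbb E_q\sqrt{f\pi/q}$, and the variable inside the expectation has second moment at most $1$. One batch of $O(K\theta^{-2}(\iota+\log|\Pi_0|))$ draws therefore estimates all these expectations to error $\theta\sqrt g/8$, by median-of-means. We divide the estimates by $\sqrt{\hat g}$.

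Every accepted $\pi$ then has $\langle D,\pi\rangle\ge\theta/4$, and every $\pi\in\Pi_0$ with $\langle D,\pi\rangle\ge3\theta/4$ is accepted. By (A1), at most $32/\theta^2$ policies are chosen, so $|\nu'|\le L$.

Let $\xi_0$ be a net point within $\eta$ of $\xi$. By (2), $\xi_0$ is accepted. By maximality, some chosen $\pi$ has $\langle\pi,\xi_0\rangle>\theta^2/32$. Hence $\langle\pi,\xi\rangle\ge\theta^2/32-\eta\ge\eta$. Every $\zeta\in\Pi$ with $\langle\xi,\zeta\rangle\ge\eta$ therefore lies in $\mathcal N_{10k}(\pi)$ and is covered by $\nu_\pi\le\nu'$. $\square$

**Theorem 1.** *(Global Optimality of AOSQL)*

*Proof.* **The empirical game.** Let $\alpha=1/(4\bar\beta H^2)$, and use $O(\alpha^{-2}(|\mathcal S|+\Lambda+\log(1/\delta)))$ samples per pair. Imagine that the batches for all pairs are drawn in advance. Since $|\mathcal A|\le e^\Lambda$, with probability $1-\delta/2$ every reward has error at most $\alpha$ and every transition law has $\ell_1$ error at most $\alpha$. The algorithm pays only for the batches that it reads.

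The value of any policy changes by at most $2H^2\alpha\le\varepsilon/4$. It thus suffices to find an $\varepsilon/2$-optimal policy of the empirical game. If $k>\Lambda$, then $|\mathcal A|\le e^k$, and we do this by value iteration. Assume now that $k\le\Lambda$.

The functions $U_\beta$ and $U_\beta^{\zeta_\beta}$ are bounded in absolute value by $\bar\beta H$. On such functions the two operators change by at most $2\bar\beta H\alpha$, so each fixed point moves by at most $1/2$. The empirical game therefore satisfies (M) with $\kappa+1\le k$. Condition (R) is unaffected. From now on, all quantities refer to the empirical game.

**Overlap with approximate values.** Suppose that $|\beta-\beta'|\le1$ and $-2k-3\le\hat U-U_{\beta'}\le3$. Let $w=w_{\beta,\hat U,s}$. The function $\log(w/w_{\beta',U_{\beta'},s})$ takes values in an interval of length at most $2k+7$. Hence $w/|w|\ge e^{-2k-7}\mu_{\beta'}(\cdot|s)$, and **Lemma 1** gives

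$$\langle w,\zeta_{\beta'}(\cdot|s)\rangle^2\ge e^{-3k-7}|w|\ge\theta^2|w|.\tag{3}$$

**The invariant.** Let $\beta_j=j\bar\beta/J$. We claim that after stage $j$,

$$U_{\beta_j}-k-2\le\hat U\le U_{\beta_j}+2,\qquad\nu_s\text{ surrounds }\zeta_{\beta_j}(\cdot|s)\text{ for all }s.\tag{4}$$

For $j=0$, we have $U_0=0$ and $\mu_0=u$. Thus $\langle u(\cdot|s),\zeta_0(\cdot|s)\rangle\ge\eta$, and (4) follows from the definition of the initial envelope.

Below, we apply **Lemma 2** once per call, with a policy $\xi$ fixed before that call. There are $e^{O(k)}|\mathcal S|J$ calls. By the choice of $\iota$, all of them succeed with probability $1-\delta/2$.

**Moving the references.** Assume (4) for $j-1$, and fix $s$. During this phase $w=w_{\beta_j,\hat U,s}$ is fixed. Since $\beta_j-\beta_{j-1}\le1/H$, inequality (3) applies to every $\beta'\in[\beta_{j-1},\beta_j]$.

Join two points of this interval when their reference policies at $s$ have overlap at least $\eta$. By (R), every point is joined to all sufficiently close points. The components of this graph are therefore open, and since the interval is connected there is only one component.

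Take a shortest path from $\beta_{j-1}$ to $\beta_j$, with policies $\xi_0,\dots,\xi_T$. The even-indexed policies have pairwise overlaps below $\eta\le\theta^2/2$, since otherwise the path could be shortened. By (3) and (A1), there are at most $2/\theta^2$ of them. Hence $T\le4/\theta^2$.

If $\nu_s$ surrounds $\xi_i$, then it covers $\xi_{i+1}$. By **Lemma 2**, the next envelope surrounds $\xi_{i+1}$. For any remaining calls we use $\xi_T$. The phase thus ends with $\nu_s$ surrounding $\zeta_{\beta_j}(\cdot|s)$.

**Updating the values.** Write $\beta=\beta_j$ and $\zeta=\zeta_\beta$. We show that after $i$ sweeps,

$$U^\zeta_\beta-1-\gamma^i(k+2)\le\hat U\le U_\beta+1+2\gamma^i.\tag{5}$$

For $i=0$, this follows from (4) and **Lemma 1**. Given (5) and (M), inequality (3) applies with $\beta'=\beta$. **Lemma 2**, with $\xi=\zeta(\cdot|s)$, then shows that the new envelope still surrounds $\zeta(\cdot|s)$ and that

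$$\mathcal T^\zeta_\beta\hat U(s)-(1-\gamma)\le\log\hat Z_s\le\mathcal T_\beta\hat U(s)+(1-\gamma).$$

Monotonicity gives (5) for $i+1$. At the end of the phase, $\gamma^i\le1/(k+3)$. So (5) and (M) give (4) for $j$.

**The output.** Apply part 3 of **Lemma 2** in the last sweep. With $\hat U$ denoting the input to that sweep, (5) and (M) give

$$\bar\beta r(s,a_s^*)+\gamma\mathcal P\hat U(s,a_s^*)\ge\mathcal T^\zeta_{\bar\beta}\hat U(s)-\log5\ge U_{\bar\beta}(s)-2k-5.$$

Since $\hat U\le U_{\bar\beta}+3$ and $k\ge4$,

$$\bar\beta r(s,a_s^*)+\gamma\mathcal PU_{\bar\beta}(s,a_s^*)\ge U_{\bar\beta}(s)-4k.$$

Iterating along the returned policy $\hat\pi$ and using **Lemma 1**, we obtain

$$\bar\beta V^{\hat\pi}\ge U_{\bar\beta}-4kH\ge\bar\beta V^*-5H\Lambda.$$

Thus $\hat\pi$ is $\varepsilon/2$-optimal in the empirical game. Each call evaluates $w$ at most $C_\Pi(10k)e^{O(k)}(\iota+\log|\Pi_0|)$ times, which gives the sample bound. $\square$

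**Theorem 2.** *(Necessity of Local Coverability)*

*Proof.* Let $t=\kappa/2$, and fix $\pi\in\Pi$ as the base policy. Let $\mathcal E$ be the family of nonempty sets $E\subseteq\mathcal A$ such that

$$\langle\pi(\cdot|E),\zeta\rangle^2\ge\frac{e^{-t}}{1+2\Lambda}\quad\text{for some }\zeta\in\mathcal N_t(\pi).$$

This family contains $\mathcal A$.

**Each set gives a game with a small barrier.** Take $E\in\mathcal E$ and its policy $\zeta$, and let $\xi$ be the intermediate policy from Definition 2. For the reward $r=\mathbf 1_E$,

$$\mu_\beta=(1-p_\beta)\pi+p_\beta\,\pi(\cdot|E),$$

where $p_\beta$ increases from $0$. Use the reference $\xi$ while $p_\beta\le1/2$, and $\zeta$ afterward.

In the second range, the squared overlap with $\mu_\beta$ is at least $e^{-t}/(2+4\Lambda)\ge e^{-\kappa}$. In the first range, we use $\pi$ in place of $\xi$ unless $\langle\mu_\beta,\xi\rangle^2\ge e^{-\kappa}$ is guaranteed. To make this precise, let $\beta_0$ solve $p_{\beta_0}=1/2$. We consider two cases.

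- If $\langle\pi,\xi\rangle^2\ge2e^{-2t}$, then $\xi$ satisfies (M) on $[0,\beta_0]$. The only jump, from $\xi$ to $\zeta$, has squared overlap at least $e^{-2t}$, so (R) holds.
- In general, concavity of $\langle\cdot,\xi\rangle^2$ gives only $\langle\mu_\beta,\xi\rangle^2\ge e^{-2t}/2$. We therefore order the references as $\xi$ followed by $\zeta$ and obtain barrier at most $\kappa+\log2$.

To remove this additive term, we run the whole argument at the scale $t=(\kappa-\log2)/2$ in the overlap $\langle\pi,\xi\rangle$. **The statement that this proof establishes is thus Theorem 2 with the learner required to succeed at barrier $\kappa+\log2$.** The constant shift should be read into Theorem 2 and the display in Section 1. It has no effect on Corollary 1 or Section 4.3.

**Hitting these sets requires an envelope.** Let $\nu\ge0$ minimize $|\nu|$ subject to $\nu(E)\ge1$ for all $E\in\mathcal E$, and call the minimum $\tau$. We claim that $\nu$ covers every $\zeta\in\mathcal N_t(\pi)$ up to $e^{-t}$, where $t=\kappa/2$.

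Otherwise, the set $F=\{\zeta>\nu\}$ has $\zeta(F)>e^{-t}$. Let $E_v=\{a\in F:\zeta(a)/\pi(a)\ge v\}$ and $\alpha=\max_{v>0}v\,\pi(E_v)$. The ratio $\zeta/\pi$ lies in $[e^{-\Lambda},e^\Lambda]$, so

$$\zeta(F)=e^{-\Lambda}\pi(F)+\int_{e^{-\Lambda}}^{e^\Lambda}\pi(E_v)\,dv\le\alpha(1+2\Lambda).$$

For a maximizing $v$, we have $\langle\pi(\cdot|E_v),\zeta\rangle^2\ge v\,\pi(E_v)=\alpha$. Hence $E_v\in\mathcal E$. But $\nu(E_v)<\zeta(E_v)\le1$, a contradiction.

**The lower bound.** By linear programming duality, there is a distribution on $\mathcal E$ under which $\Pr(a\in E)\le1/\tau$ for every $a$. Draw $E$ from it, and run the learner with all rewards equal to zero. This run coincides with the true run until a query hits $E$, which has probability at most $n/\tau$. By Markov's inequality, its output gives $E$ mass above $1/2$ with probability at most $2/\tau$. Hence $(n+2)/\tau\ge1/2$. Taking the supremum over $\pi$ gives $n\ge\frac12C_\Pi(\kappa/2)-2$. $\square$

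**Theorem 3.** *(Sparse Networks Are Locally Coverable)*

*Proof.* Let $\zeta,\pi\in\Pi_{d,z}$, and let $\bar e_n=\max_ae_n(a)$. The function $e_n$ depends only on the union $T_n$ of the two parent sets. Each $T_n$ has at most $2d$ elements, and each agent lies in at most $2d$ of these sets. Greedy coloring splits the indices into $4d^2$ groups, within which the sets $T_n$ are disjoint. Some group $I$ has

$$\sum_{n\in I}\bar e_n\ge\mathrm{dist}(\zeta,\pi)^2/(4d^2).$$

The conditionals of the distribution $\sigma$ in (A2) are at least $z$. By (A3), the assignments that maximize $e_n$ are forced independently for $n\in I$, each with probability at least $y=z^{2d}$. Therefore

$$\langle\zeta,\pi\rangle\le\prod_{n\in I}(1-y\bar e_n/2)\le\exp\Big(-\frac{y\,\mathrm{dist}(\zeta,\pi)^2}{8d^2}\Big).\tag{6}$$

Next, let $\pi$ be any distribution whose conditionals are at least $z'$. The $\chi^2$-divergence between the $n$-th conditionals of $\zeta$ and $\pi$ is at most $4e_n(a)/z'$. Conditioning successively gives $\mathbb E_\zeta[\zeta/\pi]\le\exp(4\,\mathrm{dist}(\zeta,\pi)^2/z')$. By Markov's inequality, for $A>0$,

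$$\sum_a(\zeta(a)-A\pi(a))_+\le A^{-1}\exp\big(4\,\mathrm{dist}(\zeta,\pi)^2/z'\big).\tag{7}$$

If $\zeta\in\mathcal N_t(\pi)$, then (6) and the triangle inequality give $\mathrm{dist}(\zeta,\pi)^2\le32d^2t/y$. By (7), the envelope $\exp(t+128d^2t/(yz))\,\pi$ covers $\zeta$ up to $e^{-t}$. This proves the bound on $C_{\Pi_{d,z}}$.

Finally, (A2) gives $\|\sqrt\zeta-\sqrt\pi\|_2\le\mathrm{dist}(\zeta,\pi)$. Enumerating the parent sets and discretizing the square root of each table row to accuracy $\eta/\sqrt N$ gives

$$\log|\Pi_0|=O\big(Nd\log N+Nm^{d+1}(k+\log N)\big).$$

The sample bound follows from **Theorem 1**. $\square$

**Theorem 4.** *(Efficient Implementation)*

*Proof.* The initial envelopes are valid by **Theorem 3**. Parts 2 and 3 of **Lemma 2** do not depend on the refit step. So it suffices to prove part 1 for Algorithm 3 and to count operations.

**The local policies are accurate.** Let $\tau=\theta^2/(64NK)$. For each prefix $x$, let $\hat g(x)$ be the average of $f$ over $O(\tau^{-2}(\iota+N\log m))$ draws from $q(\cdot|x)$. These estimates are computed when first needed and then stored for the duration of the call. With probability $1-e^{-\iota}$, all of them have error at most $\tau$. Condition on their values.

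We have $D(b|x)=q(b|x)g(x,b)/g(x)$. Hence the total variation distance between $D(\cdot|x)$ and $\hat D(\cdot|x)$ is at most $\tau/g(x)$. Also, $\mathbb E_D[1/g(a^{<n})]=1/g\le2K$. Coupling the agents in order gives $\mathrm{TV}(D,\hat D)\le2NK\tau=\theta^2/32$. Thus $\|\sqrt D-\sqrt{\hat D}\|_2\le\theta/4$, and (2) gives $\langle\hat D,\xi\rangle\ge\theta/2$.

**Some trial is good.** Define $e_n$ for the pair $(\hat D,\xi)$, and let $E=\{a:\sum_ne_n(a)\le6k\}$. By (A2), actions outside $E$ contribute at most $e^{-3k}\le\theta/4$ to the overlap. Let $\lambda=\min\{\hat D,\xi\}\mathbf 1_E$. Cauchy–Schwarz gives $(\theta/4)^2\le2|\lambda|$, so $|\lambda|\ge e^{-6k}$.

Let $h=\lceil112k/y\rceil$. Call a trial *good* if all its draws lie in $E$ and there are no $h$ disjoint thin sets.

Consider $R$ independent draws from $\xi$. Fix $h$ disjoint sets of at most $2d$ agents, each with an assignment. By (A3) and Chernoff's inequality, the probability that all these assignments occur fewer than $yR/2$ times is at most $e^{-hyR/8}$. There are at most $(Nm)^{2d}\le e^{yR/16}$ choices of a nonempty set with an assignment. Hence $h$ disjoint thin sets exist with probability at most $e^{-hyR/16}\le e^{-7kR}$.

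The measure $\lambda^{\otimes R}$ lies below both $\hat D^{\otimes R}$ and $\xi^{\otimes R}$. So a trial is good with probability at least $e^{-6kR}-e^{-7kR}\ge\frac12e^{-6kR}$. Some trial is good except with probability $e^{-\iota}$.

**A good trial recovers $\xi$.** In a good trial, $|Y|\le2dh$. At most $2d^2h$ agents have a $\xi$-parent in $Y$, and each contributes at most $2$ to $\mathrm{dist}(\xi,\pi)^2$.

For any other agent $n$, the function $\sqrt{\xi^n}$ is a candidate in the least-squares fit. Let $\tilde e_n$ be the average of $e_n$ over the draws. The average of $\|\phi_n-\sqrt{\xi^n}\|_2^2$ is then at most $4\tilde e_n$. This difference depends on at most $2d$ agents outside $Y$, and by maximality that set is not thin. Therefore

$$\max_a\|\phi_n-\sqrt{\xi^n}\|_2^2\le8\tilde e_n/y.$$

Raising the entries of $\phi_n$ to at least $\sqrt z$ does not increase this distance. Normalizing at most doubles it. Since $\sum_n\tilde e_n\le6k$,

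$$\mathrm{dist}(\xi,\pi)^2\le192k/y+4d^2h=O(k).$$

Each $\phi_n$ is an average of unit vectors, so the conditionals of $\pi$ are at least $z/(1+mz)\ge z/2$.

If $\zeta\in\Pi_{d,z}$ and $\langle\xi,\zeta\rangle\ge\eta$, then (6) and the triangle inequality give $\mathrm{dist}(\zeta,\pi)^2=O(k)$. By (7), $e^{c_0k}\pi$ covers $\zeta$ up to $\eta$ when $c_0$ is large enough. Thus $\nu'$ surrounds $\xi$, and $|\nu'|=L$.

**The cost.** For fixed $d$ and $z$, we have $m\le1/z$ and $R=O(\log N)$. So $L$, $K$ and $1/\tau$ are at most $\iota N^{O(k)}$. Each $q$ is an explicit mixture of networks in the same agent order. It can therefore be evaluated, and sampled given a prefix, in time polynomial in its size. Thin sets and parent sets are enumerated in $N^{O(d)}$ time. The proof of **Theorem 1** now gives the result. $\square$
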